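# Constant Memory Asymptotically Matches Unlimited Memory for $k$-Secretary

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao and Zhang gave a $(1-O(1/\sqrt k))$-competitive algorithm for the $k$-secretary problem that uses $O(\log k)$ words of memory. We improve both the ratio and the memory. Let $\rho(k)$ be the best competitive ratio achievable with unlimited memory. For every $\varepsilon>0$ and all sufficiently large $k$, we show that a randomized algorithm with $O(1)$ words achieves the ratio $\rho(k)-\varepsilon/\sqrt k$. Thus bounded memory does not affect even the constant in front of $1/\sqrt k$. This algorithm uses numerical values. A comparison-based variant matches the best comparison-based algorithm in the same sense.

For distinct integers in $\{0,\dots,U\}$, our algorithm needs only $O(\log k+\log\log U)$ bits. When $U\ge k^6$, this many bits are necessary, in the worst case over the stream length, for any ratio of the form $1-O(1/\sqrt k)$. We do not compute the optimal constant, and our algorithms use a finite table, depending on $\varepsilon$, that we only show to exist.

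## 1 Introduction

A secretary problem asks for irrevocable choices from a sequence of numbers that arrive in random order. In the $k$-secretary problem, up to $k$ numbers may be chosen, and their sum is compared with the sum of the $k$ largest. Kleinberg [Kle05] gave a comparison-based algorithm that obtains a $1-5/\sqrt k$ fraction of this benchmark in expectation. He also showed that a loss of order $1/\sqrt k$ is unavoidable.

Qiao and Zhang [QZ26] asked how much memory such a guarantee requires. They reduced the problem to quantile estimation and obtained the ratio $1-O(1/\sqrt k)$ with $O(\log k)$ words. To our knowledge, this is the best published memory bound for that ratio.

Their theorem leaves two gaps. First, it matches the optimal loss only up to a constant factor. The exactly optimal comparison-based algorithms [BJS14, CCJ15] use the relative rank of each arrival, which a small-memory algorithm cannot maintain. One might therefore expect small memory to force a larger constant. Second, the theorem has no matching memory lower bound. For integers up to $U$, it uses $O(\log k\cdot\log U)$ bits.

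This leads to the following questions:

> *Does a memory constraint change the leading constant in the loss for $k$-secretary? How many bits does an optimal algorithm need?*

### 1.1 Problem Setup

**Notation.** We write $y^+=\max\{y,0\}$, and $y=a\pm b$ for $|y-a|\le b$. The *rank* of an element is its position in the decreasing order of the entire input.

**Problem 1 ($k$-Secretary).** Unknown numbers $x_1>\dots>x_n\ge0$ arrive in uniformly random order. The algorithm knows $n$ and $k\le n$. It must accept or reject each number on arrival, and may accept at most $k$ in total.

Let $\mathsf{ALG}$ be the accepted sum and let $\mathsf{OPT}=x_1+\dots+x_k$. An algorithm is *comparison-based* if its decisions depend only on $n$, $k$, its random bits, and the relative order of the elements seen.

**Definition 1 (Optimal ratios).** An algorithm is *$\alpha$-competitive* if $\mathbb E[\mathsf{ALG}]\ge\alpha\,\mathsf{OPT}$ on every instance of every length $n\ge k$. Let $\rho(k)$ be the supremum of $\alpha$ over all randomized algorithms, with no limit on memory or computation. Let $\rho_{\rm cmp}(k)$ be the supremum over the comparison-based ones. Put
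$$c^*=\liminf_{k\to\infty}\sqrt k\,(1-\rho(k)),\qquad c_{\rm cmp}=\liminf_{k\to\infty}\sqrt k\,(1-\rho_{\rm cmp}(k)).$$

Kleinberg's algorithm shows that $c^*\le c_{\rm cmp}\le5$.

**Memory model.** As in [QZ26], a word holds a stream element or an integer of magnitude $\mathrm{poly}(n)$. When we count bits, the elements are distinct integers in $\{0,\dots,U\}$. The algorithm then has read-only access to $n,k,U$ and to the digits of the current element. Fresh random bits are free in both models.

Our upper bounds count all working memory, including what is needed to keep time. Our lower bound counts only the state kept between arrivals, and it tells the algorithm the current position for free.

### 1.2 Our Results

Our main result is that constant memory attains the optimal leading constant, whatever its value.

**Theorem 1.** *For every $\varepsilon>0$ there are $k_0$ and a randomized algorithm that, for all $k\ge k_0$, is $(\rho(k)-\varepsilon/\sqrt k)$-competitive and uses $O(1)$ words. On distinct integers in $\{0,\dots,U\}$, the same ratio is achieved with $O(\log k+\log\log U)$ bits. The constants in both memory bounds are independent of $\varepsilon$.*

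In the word model, the algorithm stores three stream elements. Apart from comparisons, its only operations on them are tests $ix\le jy$, with integers $i,j$ bounded in terms of $\varepsilon$. If these tests are forbidden, constant memory is still as good as unlimited memory.

**Theorem 2.** *For every $\varepsilon>0$ there are $k_0$ and a randomized comparison-based algorithm that, for all $k\ge k_0$, is $(\rho_{\rm cmp}(k)-\varepsilon/\sqrt k)$-competitive. It stores two stream elements and $O(1)$ further words, with a constant independent of $\varepsilon$.*

Taking $\varepsilon=1$ in either theorem gives the main theorem of [QZ26] with $O(1)$ words in place of $O(\log k)$. When $k=U^{o(1)}$, the bit bound in Theorem 1 is less than the space needed for a single element. It is tight even for the weaker ratio of [QZ26].

**Theorem 3.** *Fix $c>0$, let $k$ be sufficiently large, and let $U\ge k^6$. Any algorithm that is $(1-c/\sqrt k)$-competitive on streams of $10k$ distinct integers from $\{0,\dots,U\}$ uses $\Omega(\log k+\log\log U)$ bits.*

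**Two reductions.** We prove Theorems 1 and 2 by passing through a finite Gaussian game. Proposition 1 turns arbitrary $k$-secretary algorithms into policies for this game. Proposition 2 turns policies into constant-memory algorithms. Each step changes the leading constant by an arbitrarily small amount. The first step is an existence argument, so we obtain neither explicit policies nor an explicit $k_0$.

### 1.3 Related Work

**The secretary problem with several choices.** Buchbinder, Jain and Singh [BJS14] characterized optimal comparison-based algorithms by linear programs. Chan, Chen and Jiang [CCJ15] found their threshold structure, and showed that numerical values help when $k=2$. This is why we treat $\rho$ and $\rho_{\rm cmp}$ separately. Our warm-up phase uses the doubling schedule of [Kle05] and, as in [QZ26], takes its estimates from disjoint parts of the stream.

**Quantile estimation.** Munro and Paterson [MP80] viewed selection in random order as the control of a drifting set of stored elements. Guha and McGregor [GM09] obtained rank error $\sqrt k\,\mathrm{polylog}(n)$ with $O(1)$ words. McGregor and Valiant [MV12] reduced the error to $n^{1/3+o(1)}$ for the median. Their insight that constant memory allows accuracy below the sampling noise underlies our approach, although we use a different procedure. Ma, Muthukrishnan and Sandler [MMS14] also track a quantile by small steps.

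**Memory constraints and techniques.** Single-choice selection with limited memory was studied in [RS77, CDF+21]. We borrow several standard ideas:

- independent uniform arrival times [Bru84];
- replacing a decision problem by its Gaussian limit experiment [LeC86];
- probabilistic counting [Mor78];
- the prefix-sharing inputs used in communication lower bounds for Greater-Than [MNSW98].

## 2 Proof Overview

### 2.1 Which Decisions Determine the Constant?

A loss of order $\mathsf{OPT}/\sqrt k$ is the value of about $\sqrt k$ typical top elements. The important decisions therefore concern ranks $k\pm O(\sqrt k)$.

The number of arrivals from this band in a time block fluctuates by only about $k^{1/4}$, which is negligible. The number of arrivals above the band fluctuates by about $\sqrt k$, and is approximately Gaussian. After rescaling, an algorithm only has to choose one threshold per block. It chooses on the basis of earlier Gaussian observations and the shape of the values in the band. This is the game of Section 3.

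### 2.2 Moving a Threshold Without Knowing Its Rank

To play the game we need thresholds that are accurate to $o(\sqrt k)$ ranks. Comparisons in the middle of the stream cannot determine an *absolute* rank this accurately. The game, however, only asks for accurate *displacements*.

Suppose we replace a threshold by the largest smaller element in the next time window of length $w$. Its rank increases by a geometric variable with mean $1/w$. Many such steps produce a sharply concentrated displacement, using only the threshold and one candidate. A union bound covers all starting ranks and displacements at once, so the moves may be chosen adaptively.

### 2.3 Assembling the Algorithm

A short warm-up brings the threshold to rank $k\pm O(\sqrt k)$. The algorithm then sweeps the threshold across the band and records a coarse description of the values there. This description selects a policy, which it follows for the rest of the stream.

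The policy may overspend. Running out of budget would put very large elements at risk. Instead, the algorithm raises its threshold shortly before the end, and so pays for the excess with elements of rank $(1-o(1))k$.

### 2.4 Counting Bits

Floating-point approximations of the stored elements and a probabilistic clock give the upper bound. For the lower bound, the state must locate the threshold to polynomial precision, which costs $\Omega(\log k)$ bits. It must also recognize an element that dwarfs all others, which requires comparing exponents with about $\log\log U$ digits.

## 3 From $k$-Secretary to a Gaussian Game

### 3.1 The Game

Fix integers $C\ge1$ and $T\ge2$, and let $h=1/T$. Let $(\zeta_1,\dots,\zeta_T)$ be centered Gaussian with $\operatorname{Cov}(\zeta_i,\zeta_j)=h\mathbf 1\{i=j\}-h^2$. Its first $T-1$ coordinates have a Lipschitz density.

There is a hidden *shift* $\theta\in\mathbb R$. In round $j$, the player picks an *offset* $u_j\in[-C,C]$ and then observes $\xi_j=h\theta+\zeta_j$. A *profile* is a nonincreasing function $f:\mathbb R\to[0,1]$. The loss is
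$$\ell(u;\theta,f)=h\sum_{j=1}^T\int_{u_j}^{-\theta}f(y)\,dy+\Big(\theta+h\sum_{j=1}^Tu_j\Big)^+ ,$$
where the integrals are oriented. Offset $-\theta$ represents rank $k$, and the last term charges for overspending.

**Definition 2 (Policy).** A policy consists of a partition of $\mathbb R$ into finitely many intervals with rational endpoints, called *cells*, and a rational probability distribution on finitely many *tables*. A table specifies each offset $u_j$, a rational number, as a function of the cells containing $\xi_1,\dots,\xi_{j-1}$. We write $\mathrm{Loss}(\pi;\theta,f)$ for the expected loss of a policy $\pi$.

The function $\ell$ is symmetric in the offsets and $2h$-Lipschitz in each. It also satisfies
$$0\le\ell(u;\theta,f)\le2(C+|\theta|),\tag{1}$$
$$|\ell(u;\theta,f)-\ell(u;\theta,f')|\le\int_{-C}^C|f-f'|\qquad\text{if }|\theta|\le C.\tag{2}$$
For the lower bound in (1), put $Y=\theta+h\sum_ju_j$. Monotonicity gives $\int_{u_j}^{-\theta}f\ge f(-\theta)(-\theta-u_j)$, so $\ell\ge Y^+-f(-\theta)Y\ge0$.

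### 3.2 The Reduction

**Proposition 1.** *Let $\varepsilon\in(0,1)$ and $T\ge2C/\varepsilon$.*

1. *Every profile $f$ has a policy $\pi_f$ with $\mathrm{Loss}(\pi_f;\theta,f)\le c^*+4\varepsilon$ for all $|\theta|\le C$.*
2. *A single policy $\pi$ satisfies $\mathrm{Loss}(\pi;\theta,f)\le c_{\rm cmp}+4\varepsilon$ for all profiles $f$ and all $|\theta|\le C$.*

*Proof.* Let $c$ be $c^*$ or $c_{\rm cmp}$, respectively. Along a sequence $k\to\infty$, there are algorithms $\mathcal A$ of the corresponding kind with ratio $1-(c+o(1))/\sqrt k$. All $o(1)$ terms below are uniform in $f$ and in $|\theta|\le C$.

**The instance.** Let $n=Tk^3$, and split the positions into $T$ equal blocks. Take

- $M=k+\lfloor(\theta-C)\sqrt k\rfloor$ *top* elements of value $1$;
- $R=\lfloor2C\sqrt k\rfloor$ *middle* elements, the $i$-th of value $y_i=f(-C+i/\sqrt k)$;
- zeros in all other positions.

To make the values distinct, draw an independent uniform $V\in(0,1)$ for each position. Add $k^{-2}(R+1+V)$ to a top element, $k^{-2}(R+1-i)$ to the $i$-th middle element, and $k^{-2}V$ to a zero. This changes any sum of $k$ elements by $o(1)$. The resulting relative order does not depend on $f$.

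Place the top and middle elements at independent uniform positions, resolving collisions by a fixed rule. A collision has probability $o(1)$. Conditioned on no collision, the sequence is exchangeable, so the guarantee of $\mathcal A$ applies. Since $\mathsf{OPT}\le k+o(1)$,
$$\mathbb E[\mathsf{OPT}-\mathsf{ALG}\mid\text{no collision}]\le(c+o(1))\sqrt k.\tag{3}$$

**Extracting offsets.** Let $m_j$ be the number of middle elements that $\mathcal A$ accepts in block $j$. Put
$$v_j=\min\{C,\ m_j/(h\sqrt k)-C\},\qquad F(v)=\int_{-C}^vf.$$
By Hoeffding's inequality, with probability $1-o(1)$ there is no collision and, for all $j$ and $q\le R$, block $j$ contains at most $hq+k^{0.3}$ of the first $q$ middle elements.

On this event, $m_j=h\sqrt k(v_j+C)+O(k^{0.3})$. With $y_{R+1}=0$, the middle elements accepted in block $j$ have unperturbed value at most
$$\sum_{q=1}^R(y_q-y_{q+1})\min\{m_j,hq+k^{0.3}\}\le h\sqrt k\,(F(v_j)+o(1)).$$
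By the budget constraint, the number of accepted top elements is at most
$$M-\Big(M+\sum_jm_j-k\Big)^+=M-\sqrt k\Big(\theta+h\sum_jv_j\Big)^++o(\sqrt k).$$
Also $\mathsf{OPT}=M+\sqrt k\,F(-\theta)+o(\sqrt k)$. Hence $\mathsf{OPT}-\mathsf{ALG}\ge\sqrt k(\ell(v;\theta,f)-o(1))$ on this event. By (1) and (3),
$$\mathbb E\,\ell(v;\theta,f)\le c+o(1).$$

**Delaying by one round.** Let $M_j$ be the number of top elements placed in block $j$. Let $\omega$ consist of the middle positions, the variables $V$, the random bits of $\mathcal A$, and an infinite list of independent uniform positions in each block. We may assume that the top elements of block $j$ occupy the first $M_j$ positions on its list.

Then $\omega$ is independent of the multinomial vector $(M_1,\dots,M_T)$, and its law does not involve $\theta$. Moreover, $v_j$ is a function of $(M_1,\dots,M_j,\omega)$ that does not involve $\theta$. Set $u_1=0$ and $u_{j+1}=v_j$. Up to reordering, this replaces $v_T$ by $0$, which costs at most $2hC\le\varepsilon$.

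**Passing to Gaussian observations.** Call $(m-hk)/\sqrt k+hC$ the *normalization* of an integer $m$. Let $\varphi_\theta$ be the density of $(\xi_1,\dots,\xi_{T-1})$, and fix a large integer $B$. By the local limit theorem for the multinomial distribution, the normalized vector $(M_1,\dots,M_{T-1})$ gives each lattice point $y\in[-B,B]^{T-1}$ mass
$$k^{-(T-1)/2}(\varphi_\theta(y)+o(1)).$$

Divide $[-B,B]$ into cells of length $\delta$, and add the two unbounded cells. After seeing the cell of $\xi_j$, the player draws $\widehat M_j$ uniformly from the integers whose normalization lies in that cell. For an unbounded cell, it takes $\widehat M_j=0$. The resulting vector gives the same lattice point mass
$$k^{-(T-1)/2}(\varphi_\theta(y)+O_T(\delta)+o(1)).$$

Choose $B$ large, then $\delta$ small, then $k$ large. The two laws are then within total variation distance $\varepsilon/(4C)$ for all $|\theta|\le C$. The player draws $\omega$ and computes its offsets from the $\widehat M_j$ in place of the $M_j$. By (1), this costs at most $\varepsilon$.

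Fix $k$ so large that the earlier $o(1)$ term is also at most $\varepsilon$. The offsets now take finitely many values, so the strategy is a mixture of finitely many tables. Making the offsets and weights rational costs at most another $\varepsilon$. This proves part 1. If $\mathcal A$ is comparison-based, the strategy does not depend on $f$, which proves part 2. ∎

The value of $k$ in this proof is auxiliary. The policies are fixed finite objects, which we now use for all large budgets.

## 4 Playing the Game in Constant Memory

Pad the input to $n'=\max\{n,3k\}$ elements with zeros, ranked in random order below all real elements. Give the element of rank $i$ an independent uniform arrival time $a_i\in[0,1]$. Section 5 explains how to simulate this.

The analysis only needs a strict ranking with $x_1\ge\dots\ge x_{n'}\ge0$ and $x_i>0$ for $i<k$. "Larger" and "smaller" refer to this ranking. For a time interval $I$, let
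$$N_I(r)=|\{1\le i\le r:a_i\in I\}|,$$
and put $L=\ln^2k$.

### 4.1 Moving a Threshold

We maintain a threshold element $z$. The initial value $+\infty$ has rank $0$. The following procedure aims to change the rank of $z$ by $D$ during the interval $I$.

> **Algorithm 1: $\mathsf{Move}(D,I)$**
>
> 1. Let $S=\lfloor\sqrt{|D||I|}\rfloor$. If $S=0$, leave $z$ unchanged. Otherwise split $I$ into $S$ equal windows.
> 2. In each window, track the largest arrival smaller than $z$ if $D>0$, or the smallest arrival larger than $z$ if $D<0$. At the end of the window, replace $z$ by this candidate, if there is one.

The rank of $z$ changes monotonically during a move. The next lemma is proved in Appendix A.

**Lemma 1 (Good event).** *Let $k$ be large, and fix at most $k$ time intervals. With probability at least $1-1/k$, each of these intervals $I$ has the following properties.*

*(i) For all integers $0\le r\le r'\le3k$,*
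$$N_I(r')-N_I(r)=|I|(r'-r)\pm L\big(\sqrt{|I|(r'-r)}+1\big).$$

*(ii) Suppose $|I|\ge k^{-0.52}$. For every starting rank $r\in[0,2k]$ and every $D$ with $r+D\in[k/2,2k]$, the procedure $\mathsf{Move}(D,I)$ ends at rank*
$$r+D\pm L\big((|D||I|)^{3/4}+1\big)/|I|.$$

### 4.2 The Algorithm

Fix a power of two $\tau\le1/8$, let $C=\tau^{-2}$, and fix $T\ge2$. Suppose that a policy $\pi_f$ is given for each profile $f$.

Let $t_0,\lambda,\eta$ be the largest powers of two not exceeding $k^{-0.51},k^{-0.2},k^{-0.1}$, respectively. Put $t_j=2^jt_0$, and define $d$ by $t_d=\tau$. Finally, let
$$t^*=\tau+(2C^3+1)\lambda,\qquad\gamma=1-t^*,\qquad s=\lfloor\sqrt{k/\gamma}\rfloor,\qquad g_i=-C+i/C^2.$$
One unit of offset will correspond to $s$ ranks.

> **Algorithm 2: Main algorithm**
>
> Reject everything until time $t_0$. Afterwards, including during moves, accept every arrival larger than the current $z$, as long as budget remains.
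>
> 1. **Start.** Set $z=+\infty$ and run $\mathsf{Move}(k-\lceil k^{0.95}\rceil,[0,t_0])$. Store $P=z$.
> 2. **Warm-up.** For $j=1,\dots,d$, split $(t_{j-1},t_j]$ into halves $I_j,I_j'$ of length $\delta_j=t_{j-1}/2$. Count the number $Q$ of acceptances in $I_j$, then run $\mathsf{Move}(k-Q/\delta_j,I_j')$.
> 3. **Survey.** During $(\tau,t^*]$, make moves numbered $i=0,\dots,2C^3$, each of duration $\lambda$. Move $0$ has $D=-Cs$, and the others have $D=s/C^2$. After move $i$, record the largest multiple $\hat f_i\in[0,1]$ of $C^{-2}$ with $\hat f_iP\le z$ (or $0$ if $P=+\infty$). Let $\hat f$ equal $\hat f_i$ on $(g_{i-1},g_i]$, extended by constants to a profile. Draw a table from $\pi_{\hat f}$.
> 4. **Play.** Let $b$ be the remaining budget and let $u_0=C$. Split $(t^*,1]$ into equal blocks $J_1,\dots,J_T$. At the start of $J_j$, read $u_j$ from the table and make a move of duration $\lambda$ with $D=(u_j-u_{j-1})s$. For $j<T$, count the number $Q_j$ of acceptances in $J_j$, and give the table the observation
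> $$\tilde\xi_j=\frac{Q_j-hb}{\gamma s}-hu_j.$$
> 5. **Finish.** At time $1-\eta$, which lies inside $J_T$, let $b'$ be the remaining budget. Put $X=(k\eta+\lceil k^{0.47}\rceil-b')^+$ and make a move of duration $\lambda$ with $D=-X/\eta$.

Only finitely many profiles $\hat f$ can occur, so only finitely many policies are used. If $\pi_f$ does not depend on $f$, we need neither $P$ nor the records $\hat f_i$, and the algorithm is comparison-based.

**Proposition 2.** *Suppose that $\mathrm{Loss}(\pi_f;\theta,f)\le c$ for every profile $f$ and all $|\theta|\le C$. Then, for all sufficiently large $k$, Algorithm 2 has competitive ratio at least $1-(c+120\sqrt\tau)/\sqrt k$.*

### 4.3 The Analysis

In this subsection, $k\to\infty$ while $\tau$, $T$ and the policies stay fixed. Asymptotic notation may depend on these parameters, but never on $n$ or the instance.

Algorithm 2 names $O(\log k)$ deterministic times, not counting window endpoints inside moves. Let $\mathcal G$ be the event of Lemma 1 for all intervals between two such times. We analyze the run in which the budget is not enforced. Lemma 4 shows that on $\mathcal G$ this run accepts at most $k$ elements, so it coincides with the actual run.

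Let $r_j$ be the rank of $z$ at time $t_j$, so that $P=x_{r_0}$. Define
$$w_j=|N_{I_j}(k)-k\delta_j|,\qquad W=\sum_{j=1}^dw_j.$$
We have $\mathbb E w_j^2\le k\delta_j$ and $\delta_d=\tau/4$. Summing a geometric series gives
$$\|w_d\|_2\le\sqrt{k\tau}/2,\qquad\|W\|_2\le2\sqrt{k\tau}.\tag{4}$$
On $\mathcal G$, we also have $w_j\le L(\sqrt{k\delta_j}+1)$, and hence $W=O(L\sqrt k)$.

**Lemma 2 (Warm-up).** *On $\mathcal G$, we have $r_0=k-(1+o(1))k^{0.95}$, and for $1\le j\le d$,*
$$\delta_j|r_j-k|\le w_j+k^{0.39}.$$
*In particular, $|r_j-k|=O(k^{0.91})$ for $j\ge1$, and $|r_d-k|=O(L\sqrt k)$.*

*Proof.* By Lemma 1(ii), the first move has error $O(Lk^{0.88})$. This gives the claim for $r_0$, and also $\delta_1|r_0-k|\le k^{0.44}$.

Assume inductively that $r_{j-1}\in[k/2,2k]$ and $\delta_j|r_{j-1}-k|\le k^{0.51}$. The count in stage $j$ is $Q=N_{I_j}(r_{j-1})$. Apply Lemma 1(i) to the ranks between $k$ and $r_{j-1}$ to obtain
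$$|Q-\delta_jr_{j-1}|\le w_j+k^{0.26}.$$
Thus $D=k-Q/\delta_j$ satisfies
$$\delta_j|r_{j-1}+D-k|\le w_j+k^{0.26},\qquad\delta_j|D|\le2k^{0.51}.$$
Since $\delta_j\ge k^{-0.52}$, the target $r_{j-1}+D$ is $k+o(k)$, and Lemma 1(ii) applies. The error of the move, multiplied by $\delta_j$, is $O(Lk^{0.3825})$. This proves the displayed bound and its consequences. As $\delta_{j+1}=2\delta_j$, it also restores the induction hypothesis. ∎

The survey and the play make $O(1)$ moves, each with $|D|=O(\sqrt k)$. On $\mathcal G$, each has error $O(Lk^{0.425})$. After survey move $i$, and after the move that starts $J_j$, the threshold therefore has rank
$$r_d+g_is\pm k^{0.43}\qquad\text{and}\qquad r_d+u_js\pm k^{0.43},\tag{5}$$
respectively.

We next identify the game that the algorithm faces. Let $K=N_{(t^*,1]}(k)$, and define
$$k^*=k+\frac{b-K}{\gamma},\qquad\theta=\frac{r_d-k^*}{s},\qquad f(u)=\min\Big\{1,\frac{x_{\lceil r_d+us\rceil}}P\Big\}.$$
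Here $x_i=+\infty$ for $i\le0$ and $x_i=0$ for $i>n'$.

Call an element *misclassified* if it is rejected and has rank at most $k$, or is accepted and has larger rank. Let $\Delta$ count the misclassified arrivals in $(t_0,t^*]$.

**Lemma 3 (State before the play).** *On $\mathcal G$, both $\Delta$ and $|b-K|$ are at most $12W+2k^{0.49}$. Also $\theta=O(L)$ and $\int_{-C}^C|f-\hat f|\le4/C$ on $\mathcal G$. Finally, $\mathbb E[\theta^2\mathbf 1_{\mathcal G}]\le49/\tau$.*

*Proof.* A misclassified arrival in warm-up stage $j$ has rank within $e_j=\max\{|r_{j-1}-k|,|r_j-k|\}$ of $k$. By Lemma 1(i), there are at most $4\delta_je_j+k^{0.26}$ of them. By Lemma 2, these bounds sum to at most $12W+O(k^{0.44})$.

The survey lasts $O(\lambda)$ time, with thresholds of rank $k+O(L\sqrt k)$. It therefore adds $O(Lk^{0.3})$ misclassified elements. Since
$$|b-K|\le\Delta+N_{[0,t_0]}(k)\le\Delta+(1+o(1))k^{0.49},$$
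the first claim follows.

For large $k$, we have $s\ge\sqrt k$ and $\gamma\ge3/4$. Hence, on $\mathcal G$,
$$|\theta|\le\frac{4w_d/\tau+16W}{\sqrt k}+o(1).$$
This is $O(L)$. By (4), it also gives $\|\theta\mathbf 1_{\mathcal G}\|_2\le2/\sqrt\tau+32\sqrt\tau+o(1)\le7/\sqrt\tau$.

By (5), on $(g_{i-1},g_i]$ both $f$ and $\hat f$ lie between $f(g_{i+1})-C^{-2}$ and $f(g_{i-1})$. Integrating and telescoping gives $\int_{-C}^C|f-\hat f|\le2C^{-2}+2C^{-1}\le4/C$. ∎

Let $V_0$ be the total value of the top-$k$ elements that arrive by time $t_0$, and put
$$\zeta_j'=\frac{N_{J_j}(k)-hK}{\gamma s}.$$

**Lemma 4 (The algorithm incurs the loss of the game).** *On $\mathcal G$, at most $k$ elements are accepted, $\tilde\xi_j=h\theta+\zeta_j'+O(k^{-0.07})$ for $j<T$, and*
$$\mathsf{OPT}-\mathsf{ALG}\le V_0+P\Big(24W+\sqrt k\,\ell(u;\theta,f)+o(\sqrt k)\Big).$$

*Proof.* We first analyze the run without the finishing move, and then account for that move.

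**Counts.** Put $\bar r_j=r_d+u_js=k+O(L\sqrt k)$. Compare the set accepted in $J_j$ with the set of all arrivals in $J_j$ of rank at most $\bar r_j$. During the initial move they differ in $O(k^{0.3})$ elements, by Lemma 1(i). Afterwards they differ in $O(k^{0.43})$ elements, by (5).

For every range of ranks between $k$ and $\bar r_j$, the error in Lemma 1(i) is at most $k^{0.26}$. So the number accepted in $J_j$, including for $j=T$, is
$$\begin{aligned}Q_j&=N_{J_j}(k)+\gamma h(\bar r_j-k)+O(k^{0.43})\\&=hb+\gamma s\big(\zeta'_j+h(\theta+u_j)\big)+O(k^{0.43}).\end{aligned}$$
This proves the claim about $\tilde\xi_j$. Put $Y=\theta+h\sum_ju_j$. Since $\sum_j\zeta'_j=0$,
$$\sum_jQ_j-b=\gamma sY+O(k^{0.43}).\tag{6}$$

**Values.** By Lemma 2 and (5), every threshold after time $t_0$ has rank at least $r_0$. Every misclassified element after $t_0$ thus has value at most $P$. The loss up to time $t^*$ is therefore at most $V_0+P\Delta$.

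Between ranks $k$ and $\bar r_j$, the values are nonincreasing and lie in $[0,P]$. Apply summation by parts to the counting estimates above. The top-$k$ value arriving in $J_j$, minus the value accepted in $J_j$, equals
$$\gamma h\int_{\bar r_j}^{k}x_{\lceil r\rceil}\,dr+O(Pk^{0.43}).$$
Split the integral at $k^*=r_d-\theta s$ and sum over $j$. The loss during the play is at most
$$P\gamma s\cdot h\sum_j\int_{u_j}^{-\theta}f\;+\;P|b-K|+O(Pk^{0.43}).\tag{7}$$

**The finishing move.** At time $1-\eta$, the threshold has some rank $r=k+O(L\sqrt k)$. Without the move, the number of later acceptances would be
$$N_{(1-\eta,1]}(r)=k\eta+O(Lk^{0.45}).$$
This number minus $b'$ is the left side of (6). Therefore
$$X\le\gamma sY^++2k^{0.47}=O(L\sqrt k).$$

By Lemma 1(ii), the move ends at rank $r'=r-X/\eta\pm k^{0.51}$. In particular, $r-r'=O(Lk^{0.6})$ and $r'>r_0$. The move causes the rejection of the arrivals in $(1-\eta,1]$ with ranks in $(r',r]$, except for some that arrive during the move itself.

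By Lemma 1(i), there are $X+O(k^{0.41})$ such arrivals and $O(Lk^{0.4})$ exceptions. The number actually accepted after time $1-\eta$ is thus at most
$$k\eta-X+k^{0.46}\le b',$$
by the definition of $X$. So the budget is respected.

The additional loss is at most $P(\gamma sY^++o(\sqrt k))$. Add this to (7) and to $V_0+P\Delta$. The result follows from Lemma 3, $\gamma s\le\sqrt k$, and $\ell\ge0$. ∎

*Proof of Proposition 2.* We bound $\mathbb E[\ell(u;\theta,f)\mathbf 1_{\mathcal G}]$ by considering two cases.

**Case 1: $|\theta|>C$.** Here (1) gives $\ell\le4\theta^2/C$. By Lemma 3, this case contributes at most $196/(\tau C)=196\tau$.

**Case 2: $|\theta|\le C$.** By (2) and Lemma 3, replacing $f$ with $\hat f$ costs at most $4/C=4\tau^2$.

Condition on the identities and times of all arrivals up to $t^*$. This fixes $\theta$, $K$ and $\hat f$. We only need histories compatible with $\mathcal G$, and these have $K=\gamma k+O(L\sqrt k)$. We do not condition on $\mathcal G$ itself.

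The vector $(N_{J_j}(k))_j$ is now multinomial with $K$ trials and equal probabilities, and $K/(\gamma s)^2\to1$. By the central limit theorem, $(\zeta_j')_{j<T}$ converges in law to $(\zeta_j)_{j<T}$. The limit has a density, so the convergence is uniform over boxes. Uniformly in $\theta$, we obtain two facts:

- The cells of $(h\theta+\zeta'_j)_{j<T}$ have the same law as in the game, up to $o(1)$ in total variation.
- With probability $1-o(1)$, none of these numbers is within $k^{-0.06}$ of a cell endpoint.

On the latter event and $\mathcal G$, Lemma 4 shows that $\tilde\xi_j$ and $h\theta+\zeta_j'$ lie in the same cell for every $j<T$. Since $0\le\ell\le4C$, the conditional expectation of $\ell(u;\theta,\hat f)\mathbf 1_{\mathcal G}$ is at most
$$\mathrm{Loss}(\pi_{\hat f};\theta,\hat f)+o(1)\le c+o(1).$$

**Combining the bounds.** On $\mathcal G$, we have $P\le\mathsf{OPT}/r_0=(1+o(1))\mathsf{OPT}/k$. Also $\mathbb EV_0=t_0\mathsf{OPT}$, and the failure of $\mathcal G$ costs at most $\mathsf{OPT}/k$ in expectation. Lemma 4 and (4) now give
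$$\mathbb E[\mathsf{OPT}-\mathsf{ALG}]\le\frac{\mathsf{OPT}}{\sqrt k}\Big(c+48\sqrt\tau+196\tau+4\tau^2+o(1)\Big).$$
For $\tau\le1/8$ and large $k$, the expression in parentheses is at most $c+120\sqrt\tau$. ∎

## 5 Implementation in Words and in Bits

*Proof of Theorems 1 and 2.* Assume $\varepsilon\le1$, and choose $\tau$ with $120\sqrt\tau\le\varepsilon/4$. Apply Proposition 1 with parameter $\varepsilon/16$, and then Proposition 2. This gives the ratio $1-(c^*+\varepsilon/2)/\sqrt k$ for large $k$. By the definition of $c^*$, we have $\rho(k)\le1-(c^*-\varepsilon/4)/\sqrt k$ for all large $k$. The comparison-based case is identical, using part 2 of Proposition 1.

It remains to implement Algorithm 2 at a cost of $O(1/k)$ in the ratio. We always enforce the budget with an exact counter. A simulation failure of probability $p$ therefore costs at most $p$ in the ratio.

**The state.** The stored elements are $z$, one candidate, and, for Theorem 1, $P$. There are $O(1)$ counters and rational parameters, each of $O(\log k)$ bits. The policies, the profile $\hat f$, and the history of cells occupy a number of bits that depends only on $\varepsilon$. This is less than $\log k$ when $k$ is large.

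**Arrival times and padding.** The algorithm only needs to know which arrivals belong to its next window or waiting interval $(t,t']$. If $\nu$ elements remain, it draws their number from $\mathrm{Binomial}(\nu,(t'-t)/(1-t))$ by flipping $\nu$ coins. It makes each arrival a padding element with probability equal to the fraction of padding among the remaining elements. This is exact and takes $O(\log n')$ bits.

The at most $3k$ padding elements are ordered by random tags of $4\lceil\log_2k\rceil$ bits. These are distinct except with probability $O(k^{-2})$. This proves Theorem 2 and the word bound in Theorem 1.

For the bit bound, call the top $3k$ elements *relevant*. On $\mathcal G$, every accepted element and every new threshold is relevant, and every window of a move produces a new threshold. Hence the outcome is unchanged provided that all comparisons involving a relevant element are correct and all relevant elements are assigned to the correct windows and intervals.

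**Compressing the elements.** Round each value down to its leading $\lceil\log_2k\rceil+1$ binary digits. This loses at most a $1/k$ fraction of its value. The result has a floating-point representation with $O(\log k+\log\log U)$ bits. Break ties by independent uniform tags in $(0,1)$, preferring smaller tags. Section 4 applies to the resulting ranked instance.

We keep only the leading $4\lceil\log_2k\rceil+1$ significant binary digits of each tag. Tags below $2^{-\lceil\log_2(n'k)\rceil}$ are replaced by zero, and with probability at least $1-1/k$ there are none. A truncated tag can be generated and stored with $O(\log k+\log\log n')$ bits.

Among elements of equal value, the ratio of the $i$-th to the $(i+1)$-th smallest tag has distribution function $y^i$. For $i\le3k$, it exceeds $1-k^{-4}$ with probability at most $3k^{-3}$. Thus, except with probability $O(1/k)$, the top $3k+1$ elements remain distinguishable. Truncation is monotone, so all comparisons involving a relevant element are then correct.

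**Compressing the clock.** If $n\le k^{20}$, the exact simulation already uses $O(\log k)$ bits. Otherwise there is no padding. Let $q$ approximate $k^{16}/n$ with relative error at most $k^{-8}$, using $O(\log k)$ significant bits. At each arrival, increment a counter with probability $q$, stopping at $k^{16}$. Use the counter divided by $k^{16}$ as the time. The counter and the coin need $O(\log k+\log\log n)$ bits.

By Kolmogorov's inequality, except with probability $O(k^{-4})$, this clock is within $2k^{-6}$ of $i/n$ at every position $i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the same holds for the ideal arrival times.

Every move has $S\le\sqrt k$, so all possible window and interval endpoints lie in a fixed set of at most $k^2$ times. The probability that a relevant element arrives within $4k^{-6}$ of one of them is $O(k^{-3})$. Outside these events, all relevant elements are assigned correctly.

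Finally, distinctness gives $n\le U+1$. The total memory is therefore $O(\log k+\log\log U)$ bits. ∎

## 6 A Matching Memory Lower Bound

Fix an algorithm as in Theorem 3. Let $n=10k$, and suppose that the algorithm has at most $2^m$ states between arrivals. A position and a state determine an *acceptance rule*, which maps the current value to a probability of acceptance.

Both input distributions below are exchangeable. The competitive guarantee therefore applies after conditioning on the set of values, whenever they are distinct.

**Lemma 5.** *For sufficiently large $k$, we have $m\ge\frac15\log_2k$.*

*Proof.* Let $M=2^{m+1}$. For $\theta\in\{j/(10M):0\le j<M\}$, draw $y_1,\dots,y_n$ independently and uniformly from $[\theta,\theta+1]$. Give the algorithm the integers $\lfloor k^5y_t\rfloor\le U$, and measure its gain in terms of the $y_t$. Rounding, and collisions of total probability $O(k^{-3})$, affect the expectations below by $o(1)$.

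Put $p=\theta+0.9$. Define the cost of an acceptance rule $g$ by
$$\mathrm{cost}_\theta(g)=\int_\theta^p(p-y)g(y)\,dy+\int_p^{\theta+1}(y-p)(1-g(y))\,dy.$$
The budget constraint gives $\mathsf{ALG}\le kp+\sum_{t\text{ accepted}}(y_t-p)$. The rule $g_t$ used at position $t$ is independent of $y_t$. Hence
$$\mathbb E\,\mathsf{ALG}\le k(\theta+0.95)-\sum_t\mathbb E\,\mathrm{cost}_\theta(g_t)+o(1).$$
On the other hand,
$$\mathbb E\,\mathsf{OPT}=k\theta+\sum_{i=1}^k\Big(1-\frac i{n+1}\Big)\ge k(\theta+0.95)-1.$$
Since $\mathsf{OPT}\le1.1k$, competitiveness implies $\sum_t\mathbb E\,\mathrm{cost}_\theta(g_t)\le1.1c\sqrt k+2$ for every $\theta$.

For two shifts $\theta<\theta'$ with cutoffs $p<p'$, every rule satisfies
$$\mathrm{cost}_\theta(g)+\mathrm{cost}_{\theta'}(g)\ge\int_p^{p'}\min\{y-p,p'-y\}\,dy\ge\frac1{400M^2}.$$
So a rule has cost below $1/(800M^2)$ for at most one shift. At each position there are at most $M/2$ rules. For at least half of the shifts, all of these rules cost at least $1/(800M^2)$.

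Averaging over $\theta$ gives $n/(1600M^2)\le1.1c\sqrt k+2$. Thus $m\ge\frac14\log_2k-O_c(1)$. ∎

**Lemma 6.** *Let $B=100k$ and $d=\lfloor\log_5\log_BU\rfloor$. For sufficiently large $k$, we have $m\ge d/4$.*

*Proof.* Draw $Z\in\{1,3\}^d$ uniformly. For $1\le i\le d$, let $e_i^+$ and $e_i^-$ be the integers with the $d$ base-$5$ digits
$$Z_1,\dots,Z_{i-1},\ Z_i+1,\ 0,\dots,0\qquad\text{and}\qquad Z_1,\dots,Z_{i-1},\ Z_i-1,\ 0,\dots,0,$$
respectively. Then $e_i^-<e_{i'}^+$ for all $i,i'$.

Draw independent uniform indices $i_1,\dots,i_n$ and a uniform bijection $\sigma$ from the positions to $\{0,\dots,n-1\}$. Position $t$ has a *low* value $nB^{e^-_{i_t}}+\sigma(t)$ and a *high* value $nB^{e^+_{i_t}}+\sigma(t)$. Values at different positions are distinct, and all values are at most $B^{5^d}\le U$.

Consider the stream that is high at one uniformly random position and low elsewhere. Any $k$ low values sum to at most $1/50$ of the high value. Since the ratio is at least $0.92$ for large $k$, the high value is accepted with probability at least $0.9$. On the all-low stream, the budget forces the acceptance probability at a uniformly random position to be at most $k/n=0.1$.

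The two streams agree before the selected position. By averaging, we can fix $\sigma$ and a position $t$ with the following property. If $\Sigma$ is the state after $t-1$ low values, then the probabilities of accepting the high and the low value at position $t$ differ by at least $0.8$. The index $i_t$ is independent of $(Z,\Sigma)$.

Given $\Sigma$ and $Z_1,\dots,Z_{i-1}$, we can form the value whose exponent has digits $Z_1,\dots,Z_{i-1},2,0,\dots,0$. This is the high value for index $i$ when $Z_i=1$, and the low value when $Z_i=3$. Let $\alpha_i$ be its acceptance probability in state $\Sigma$ at position $t$. Then
$$0.8\le\frac12+\frac1d\sum_{i=1}^d\Big(\mathbb E[\alpha_i\mathbf 1\{Z_i=1\}]-\mathbb E[\alpha_i\mathbf 1\{Z_i=3\}]\Big).$$
The right side is exactly the average success probability of guessing $Z_i=1$ upon acceptance and $Z_i=3$ otherwise. Let $H_2$ denote binary entropy. The chain rule, Fano's inequality and concavity give
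$$m\ge I(Z;\Sigma)=\sum_{i=1}^d\big(1-H(Z_i\mid\Sigma,Z_1,\dots,Z_{i-1})\big)\ge d\,(1-H_2(0.2))\ge d/4.\qquad∎$$

*Proof of Theorem 3.* Lemma 5 gives $\log k=O(m)$. Lemma 6 gives $\log\log U=O(m+\log\log k)$. Together they give $\log k+\log\log U=O(m)$. ∎

## References

- **[BJS14]** N. Buchbinder, K. Jain, M. Singh. Secretary problems via linear programming. *Mathematics of Operations Research*, 2014.
- **[Bru84]** F. T. Bruss. A unified approach to a class of best choice problems with an unknown number of options. *Annals of Probability*, 1984.
- **[CCJ15]** T-H. H. Chan, F. Chen, S. H.-C. Jiang. Revealing optimal thresholds for generalized secretary problem via continuous LP. *SODA*, 2015.
- **[CDF+21]** J. Correa, P. Dütting, F. Fischer, K. Schewior, B. Ziliotto. Unknown I.I.D. prophets: better bounds, streaming algorithms, and a new impossibility. *ITCS*, 2021.
- **[GM09]** S. Guha, A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. *SIAM Journal on Computing*, 2009.
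- **[Kle05]** R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. *SODA*, 2005.
- **[LeC86]** L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- **[MMS14]** Q. Ma, S. Muthukrishnan, M. Sandler. Frugal streaming for estimating quantiles: one (or two) memory suffices. arXiv:1407.1121.
- **[MNSW98]** P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 1998.
- **[Mor78]** R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 1978.
- **[MP80]** J. I. Munro, M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 1980.
- **[MV12]** A. McGregor, P. Valiant. The shifting sands algorithm. *SODA*, 2012.
- **[QZ26]** M. Qiao, W. Zhang. Optimal $k$-secretary with logarithmic memory. *ICALP*, 2026. arXiv:2502.09834.
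- **[RS77]** H. Rubin, S. M. Samuels. The finite-memory secretary problem. *Annals of Probability*, 1977.

## A Technical Lemmas

*Proof of Lemma 1.* **Counts.** The difference $N_I(r')-N_I(r)$ is binomial with mean $\nu=|I|(r'-r)$. By Bernstein's inequality, it deviates from $\nu$ by more than $L(\sqrt\nu+1)$ with probability $e^{-\Omega(L)}$.

**Moves.** For this proof only, give independent uniform arrival times to all integer ranks, including those below $1$ and above $n'$. Fix $I$, a starting rank $r$, a direction, and a number of windows $1\le S\le\sqrt{2k}$. Put $p=|I|/S$.

Each step scans consecutive ranks in the chosen direction until it finds one whose arrival time lies in the current window. The next step starts just beyond that rank, so no rank is inspected twice. The step lengths $X_1,\dots,X_S$ are therefore independent geometric variables with mean $1/p$.

The variables $pX_i-1$ are centered and subexponential, with parameters bounded by absolute constants. Bernstein's inequality gives
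$$\Pr\left[\Big|\sum_{i=1}^SX_i-\frac{S^2}{|I|}\Big|>\frac L2\cdot\frac{S^{3/2}}{|I|}\right]\le e^{-\Omega(L)}.$$
Every $D$ that leads to this value of $S$ satisfies
$$0\le|D|-\frac{S^2}{|I|}\le\frac{2S+1}{|I|},\qquad S^{3/2}\le(|D||I|)^{3/4}.$$
Together these imply the error bound in (ii). If $S=0$, the bound holds because $|D|<1/|I|$.

Under the hypotheses of (ii), the error is less than $k/4$ for large $k$. The walk is monotone, so it only visits ranks in $[1,3k]$ after its start. It therefore agrees with the actual move.

There are polynomially many choices of $I,r,r',S$ and the direction. Since $L=\ln^2k$, a union bound completes the proof. ∎
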